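# On the winding number and exact minimax error exponents in circular long-memory regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small an error probability can be achieved in the circular–circular regression model of Beran, Steffens and Ghosh (2022). The predictor is a quantile transform of a Gaussian long-memory process with Hurst parameter $H_X$. The errors come from an independent Gaussian long-memory process. Spectral densities are assumed regular, and the design density is bounded away from zero and infinity. Over a sufficiently large Hölder ball, the minimax probability of misidentifying the winding number of the regression function is
$$\exp\{-(1+o(1))(2H_X-1)\kappa_X\,n^{2-2H_X}\log n\},$$
with an explicit constant $\kappa_X$. This exponent involves neither the variance nor the memory of the errors, and an estimator that uses no model parameters attains it. For uniform estimation up to a rotation, we treat all small accuracies of larger order than the iid uniform rate. There is a transition, with the exponent determined exactly on one side and up to constants on the other. Estimating the rotation as well introduces a competing exponent, governed by the errors.

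**Keywords** Circular time series · Long-range dependence · Gaussian subordination · Winding number · Minimax large deviations · Entropic repulsion

## 1 Introduction

A regression function between two angles has a feature with no counterpart on the line: it winds an integer number of times around the circle. For wind directions at two sites, winding number one means that a full turn at the first site is accompanied by a full turn at the second. Nonparametric regression with circular responses is discussed by Di Marzio et al. (2013), and circular series with long memory by Beran and Ghosh (2020). Beran et al. (2022) study the model
$$\vartheta_t=[\mu(\psi_t)+Z_t]\bmod 2\pi,\qquad \psi_t=G^{-1}(\Phi(X_t)),\tag{1}$$
where $X$ and $Z$ are independent Gaussian processes with Hurst parameters $H_X,H_Z\in(\frac12,1)$. Their limit theorems have the rate $n^{H_Z-1}$, with $H_X$ entering only through side conditions.

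How reliably can the winding number be recovered in (1)? For an integer the relevant quantity is the probability of error, and here the roles of the two processes turn out to be reversed. Under the assumptions of Sect. 2, the optimal error exponent is determined by $X$ alone. The reason is that $G^{-1}\circ\Phi$ sends both ends of the real line to one point $\pm\pi$ of the circle, which we call the seam. A shift of $X$ of size $\sqrt{\log n}$ traps the design near the seam, and a turn of $\mu$ elsewhere goes unnoticed. We show that this is the cheapest way to mislead a suitable estimator. We then solve the same problem for uniform estimation of $\mu$.

Related work falls into three groups. In real-valued regression with independent predictors, long-memory errors mainly affect the level of the curve, not its shape (Efromovich 1999; Yang 2001). Kulik and Lorek (2011) study the shape under dependent predictors. These results concern mean squared errors and limit laws.

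Minimax error probabilities are studied by Korostelev (1996) and Ma et al. (2024). For iid samples, Balakrishnan et al. (2013) bound the error of topological inference from below by the probability that the sample misses a region.

The closest probabilistic results concern persistence, that is, the event that a Gaussian process stays positive. See Bolthausen et al. (1995), Dembo and Mukherjee (2017) and, for sharp asymptotics under a general spectral singularity, Feldheim et al. (2026). From this literature we borrow the shift by $\sqrt{\log n}$, the role of capacity, and the splitting into short-range and low-frequency parts. Feldheim et al. (2026) rely on the convexity of the persistence event. The event needed here, that the design alternates only rarely between two possibly shrinking arcs, is not convex. To our knowledge, minimax error exponents under a long-memory design have not been determined before.

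Section 2 defines the model and the estimators. The error exponents are stated in Sect. 3 and applied to confidence bands in Sect. 4. Section 5 works out an example. All proofs are in the Appendix.

## 2 Definitions

### 2.1 The model and its minimax risks

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $|x|_\circ$ for the distance from $x$ to $2\pi\mathbb Z$, and $\|\mu\|_\circ=\sup_w|\mu(w)|_\circ$. Both $\arg$ and the representative $\langle x\rangle$ of $x$ modulo $2\pi$ take values in $(-\pi,\pi]$, with $\arg 0=\pi$. Put $\bar\Phi=1-\Phi$.

A continuous map $\mu:\mathbb T\to\mathbb T$ is identified with a lift to $\mathbb R$. Its winding number is defined by $\mu(w+2\pi)=\mu(w)+2\pi\deg\mu$. We observe $(\psi_t,\vartheta_t)$, $1\le t\le n$, from (1), and assume the following throughout.

- **(A1)** $X$ and $Z$ are independent, centred, stationary Gaussian processes, and $\operatorname{var}X_t=1$. For $U\in\{X,Z\}$, the autocovariance and the spectral density satisfy
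$$\gamma_U(k)\sim c_{\gamma,U}k^{2H_U-2},\qquad f_U(\lambda)=|1-e^{\mathrm i\lambda}|^{1-2H_U}f_U^*(\lambda).$$
Here $H_U\in(\frac12,1)$, and $f_U^*$ is positive and Hölder continuous on $\mathbb T$.
- **(A2)** $G$ has a density $g$ on $[-\pi,\pi)$ that is bounded away from zero and infinity.
- **(A3)** $\mu\in\mathcal M=\mathcal M(s,L)$, where $s\ge1$ and $L>0$. This class consists of the maps whose lift is $L$-Lipschitz and satisfies $|\mu^{(s_0)}(x)-\mu^{(s_0)}(y)|\le L|x-y|^{s-s_0}$, with $s_0=\lceil s\rceil-1$.

Fix $L_0(s)$ so large that $\mathcal M(s,L_0(s))$ contains a map of winding number one that vanishes on $[-\pi,0]$.

Let $\Sigma_U$ be the covariance matrix of $(U_1,\dots,U_n)$. Put $\|h\|_U^2=h^T\Sigma_U^{-1}h$ and $Q_U=\|\mathbf 1\|_U^2$. Thus $1/Q_U$ is the variance of the best linear unbiased estimator of the mean. By Adenstedt (1974),
$$Q_U\sim\kappa_Un^{2-2H_U},\qquad \kappa_U=\frac{\mathrm B(\frac32-H_U,\frac32-H_U)}{2\pi\,\Gamma(2-2H_U)\,f_U^*(0)}.\tag{2}$$

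**Definition 1** The distance between shapes is $D(\nu,\mu)=\min_{\omega\in\mathbb T}\|\nu-\mu-\omega\|_\circ$. The minimax error probabilities for the winding number, the shape and the whole function are
$$W_n=\inf_{\widehat{\deg}}\sup_{\mu\in\mathcal M}P_\mu(\widehat{\deg}\ne\deg\mu),$$
$$R_n(\epsilon)=\inf_{\hat\mu}\sup_{\mu\in\mathcal M}P_\mu(D(\hat\mu,\mu)>\epsilon),\qquad R_n^*(\epsilon)=\inf_{\hat\mu}\sup_{\mu\in\mathcal M}P_\mu(\|\hat\mu-\mu\|_\circ>\epsilon).$$
Estimators $\hat\mu$ take values in the continuous maps. All estimators may depend on $s$, $L$, $G$, $f_X$ and $f_Z$.

A map of nonzero winding number is onto. Hence $D(\nu,\mu)<\pi$ implies $\deg\nu=\deg\mu$.

### 2.2 Estimation from alternating visits

**Definition 2** For $A,A'\subset\mathbb T$, let $N(A,A')$ be the largest $N$ for which there are times
$$1\le t_1<t_1'<t_2<t_2'<\dots<t_N<t_N'\le n$$
with $\psi_{t_i}\in A$ and $\psi_{t_i'}\in A'$ for all $i$. We use the earliest such times.

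Divide $[-\pi,\pi)$ into consecutive arcs $A_1,\dots,A_J$ of length $b=2\pi/J$, with midpoints $w_j$. For $2\le j\le J$, let $N_j=N(A_1,A_j)$. With the corresponding times, and for a trial function $\nu$, put
$$S_j(\nu)=\frac1{N_j}\sum_{i=1}^{N_j}\exp\Big\{\mathrm i\big[\vartheta_{t_i'}-\nu(\psi_{t_i'})-\vartheta_{t_i}+\nu(\psi_{t_i})\big]\Big\}.$$
Set $S_j=1$ if $j\in\{1,J+1\}$ or $N_j=0$. The winding number is estimated by
$$\widehat{\deg}_J=\frac1{2\pi}\sum_{j=1}^J\big\langle\arg S_{j+1}(0)-\arg S_j(0)\big\rangle.\tag{3}$$

To estimate the shape, fix a dense sequence in $(\mathcal M,\|\cdot\|_\circ)$. Let $\hat\mu_J$ be its first member for which $\max_j|\arg S_j(\nu)|$ is within $b^s$ of the infimum over the sequence.

## 3 Asymptotic results

Once the design is given, the long memory of the errors does no harm to these estimators, however far apart the paired times are.

**Proposition 1** *Let $N=\min_{2\le j\le J}N_j$. There are $b_0,C_1,c>0$, depending only on $f_Z$, $s$ and $L$, such that for $b\le b_0$ and $\mu\in\mathcal M$,*
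$$P_\mu(\widehat{\deg}_J\ne\deg\mu\mid X)\le4Je^{-cN},\qquad P_\mu(D(\hat\mu_J,\mu)>C_1b^s\mid X)\le4Je^{-cNb^{2s}}.$$

It remains to control the number of alternations.

**Proposition 2** *For $\delta,\alpha\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $A,A'$ be Borel sets of $G$-probability at least $q>0$, and let $m\ge(\log n)^{-1/2}$. Suppose that*
$$p=\exp\Big\{-\tfrac12\big(\sqrt{2\log(4/q)}+m\big)^2\Big\}\in[n^{-2},n^{-\alpha}].$$
*Then*
$$P\big(N(A,A')\le cnp\big)\le3e^{-cnp}+\exp\{-\tfrac12(1-\delta)m^2Q_X\}.$$

**Corollary 1** *For every bounded Borel set $I\subset\mathbb R$ of positive Lebesgue measure,*
$$-\log P(X_t\notin I\text{ for all }1\le t\le n)\sim(2H_X-1)\kappa_Xn^{2-2H_X}\log n.$$

**Remark 1** For a half-line in place of $I$, this is the persistence exponent of Feldheim et al. (2026). The corollary shows that the freedom to jump over the obstacle gains nothing at this order, however small the obstacle is.

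We can now answer the question of the introduction.

**Theorem 1** *Assume (A1)–(A3) with $L\ge L_0(s)$. Then*
$$-\log W_n\sim(2H_X-1)\,\kappa_X\,n^{2-2H_X}\log n.$$
*The estimator (3) with $J=\lceil\log n\rceil$ attains this exponent.*

**Remark 2** The exponent does not depend on the law of $Z$, nor on $G$, $s$ or $L$. The estimator requires no knowledge of these or of $H_X$.

Next, consider accuracies $\epsilon_n$ such that
$$\epsilon_n\le\epsilon_0,\qquad n\epsilon_n^{2+1/s}/\log n\to\infty,\tag{4}$$
where $\epsilon_0>0$ is a small constant depending on the model. The second condition says that $\epsilon_n$ is of larger order than the iid uniform rate $(\log n/n)^{s/(2s+1)}$. Define
$$\ell_n=s^{-1}\log(1/\epsilon_n),\qquad T_n=n^{2H_X-1}\epsilon_n^{2+1/s}\log n.$$

**Theorem 2** *Assume (A1)–(A3) and (4).*

*(i) If $T_n=O(1)$, then $-\log R_n(\epsilon_n)\asymp n\epsilon_n^{2+1/s}$.*

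*(ii) If $T_n\to\infty$, then*
$$-\log R_n(\epsilon_n)\sim\Lambda_n:=\kappa_Xn^{2-2H_X}\Big(\sqrt{\ell_n+\log T_n}-\sqrt{\ell_n}\Big)^2.$$

*In both cases the stated exponent is attained by $\hat\mu_J$ for a suitable $J\asymp\epsilon_n^{-1/s}$.*

**Remark 3** Every sequence satisfying (4) has a subsequence of type (i) or (ii). We do not determine the constant in (i). For fixed $\epsilon$, part (ii) gives the exponent of Theorem 1. For $\epsilon_n=n^{-r}$ with $0<r<s(2H_X-1)/(2s+1)$, it gives
$$\Lambda_n\sim\Big(\sqrt{2H_X-1-2r}-\sqrt{r/s}\Big)^2\kappa_Xn^{2-2H_X}\log n.\tag{5}$$

The memory of the errors returns when the rotation has to be estimated too.

**Theorem 3** *Assume (A1)–(A3), (4) and $n^{1-H_Z}\epsilon_n\to\infty$. Put $\Lambda_n^Z=\frac12\kappa_Z\epsilon_n^2n^{2-2H_Z}$.*

*(i) If $T_n=O(1)$, then $-\log R_n^*(\epsilon_n)\asymp\min\{\Lambda_n^Z,\,n\epsilon_n^{2+1/s}\}$.*

*(ii) If $T_n\to\infty$, then $-\log R_n^*(\epsilon_n)\sim\min\{\Lambda_n^Z,\Lambda_n\}$.*

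**Remark 4** The exponent $\Lambda_n^Z$ is that of the best linear estimator of a mean from unwrapped data, so wrapping costs nothing at this order. For fixed $\epsilon$, the errors determine the minimum if $H_Z\ge H_X$, and the predictor determines it if $H_X>H_Z$. The estimator in our proof uses the law of $Z$.

**Remark 5** The seam is essential. Suppose the predictor is wrapped instead, so that $\psi_t=X_t\bmod2\pi$. Then $-\log R_n(\epsilon_n)\asymp n\epsilon_n^{2+1/s}$ throughout the range (4), and $-\log W_n\asymp n$ for $L\ge L_0(s)$. Thus the two constructions of a circular series that appear in (1) behave very differently as designs.

## 4 Asymptotic confidence bands

At a fixed confidence level, Theorem 2 gives a band that is simultaneous over the whole circle.

**Corollary 2** *Assume (A1)–(A3) and $H_Z>(s+1)/(2s+1)$. Let $J=\lceil(n/\log^2n)^{1/(2s+1)}\rceil$ and*
$$\tilde\mu=\hat\mu_J+\arg\sum_{t=1}^ne^{\mathrm i(\vartheta_t-\hat\mu_J(\psi_t))}.$$
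*Then, with $\zeta$ standard normal,*
$$n^{1-H_Z}\|\tilde\mu-\mu\|_\circ\ \xrightarrow{d}\ \Big(\frac{c_{\gamma,Z}}{H_Z(2H_Z-1)}\Big)^{1/2}|\zeta|.$$

For $s=2k$, the condition on $H_Z$ is condition (29) of Beran et al. (2022) without its term $(H_X+2)/5$. At high confidence levels, however, $H_X$ sets a limit that no method can pass.

**Corollary 3** *Assume (A1)–(A3), and let $\alpha_n=\exp\{-\theta\kappa_Xn^{2-2H_X}\log n\}$.*

*(i) If $0<\theta<2H_X-1$, then $\inf\{\epsilon:R_n(\epsilon)\le\alpha_n\}=n^{-r+o(1)}$, where $r$ solves*
$$\sqrt{2H_X-1-2r}-\sqrt{r/s}=\sqrt\theta.$$

*(ii) If $\theta>2H_X-1$ and $L\ge L_0(s)$, then for large $n$ no $\epsilon<\pi$ satisfies $R_n(\epsilon)\le\alpha_n$.*

## 5 An example

Let $X$ be a FARIMA$(0,d,0)$ process with variance one, so that $H_X=d+\frac12$. Then (2) gives $\kappa_X=1/\Gamma(2-2d)$. For $d=\frac14$, $L\ge L_0(s)$ and any errors satisfying (A1),
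$$W_n=\exp\Big\{-(1+o(1))\sqrt{n/\pi}\,\log n\Big\}.$$
If moreover $s=2$, the exponents for the shape are as follows.

| Accuracy $n^{-r}$ | $-\log R_n(n^{-r})$ |
|---|---|
| $0<r<1/5$ | $\sim2\big(\sqrt{1/2-2r}-\sqrt{r/2}\big)^2\sqrt{n/\pi}\,\log n$ |
| $r=1/5$ | $\sim5\sqrt{n/\pi}\,(\log\log n)^2/\log n$ |
| $1/5<r<2/5$ | $\asymp n^{1-5r/2}$ |

## Appendix: proofs

The letters $c,C$ denote positive constants that may change from line to line. The Euclidean norm is written $|\cdot|$. We use three standard facts.

- **Gaussian isoperimetry and concentration** (Borell 1975; Boucheron et al. 2013). Let $\xi$ be a standard Gaussian vector. If $P(\xi\in E)\ge\frac12$, then $P(\operatorname{dist}(\xi,E)>r)\le e^{-r^2/2}$. If $F$ is 1-Lipschitz, then $P(|F(\xi)-EF(\xi)|>r)\le2e^{-r^2/2}$.
- **Hypercontractivity** (Nelson 1973). If $\xi,\xi'$ are jointly Gaussian with correlation $\varrho$, then $P(\xi\in I,\xi'\in I')\le\{P(\xi\in I)P(\xi'\in I')\}^{1/(1+|\varrho|)}$.
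- **The Bretagnolle–Huber inequality** (Tsybakov 2009). For every event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

### A.1 Two lemmas on covariance matrices

**Lemma 1** *For deterministic times $t_1<t_1'<\dots<t_N<t_N'$, the covariance matrix of the variables $V_i=Z_{t_i'}-Z_{t_i}$ has operator norm at most a constant depending only on $f_Z$.*

**Proof** Let $d=H_Z-\frac12$. Since $f_Z\le C|1-e^{\mathrm i\lambda}|^{-2d}$, it suffices to treat the FARIMA$(0,d,0)$ process. Its autocovariance
$$\gamma(k)=\frac{\sin\pi d}{\pi}\int_0^1x^{k+d-1}(1-x)^{-2d}\,dx\qquad(k\ge0)$$
is convex in $k$ and tends to zero. Hence the increments $Z_t-Z_{t-1}$ have nonpositive covariances at all nonzero lags. By telescoping, their covariances sum to zero over all lags.

The $V_i$ are sums of increments over disjoint sets. So $\operatorname{cov}(V_i,V_j)\le0$ for $i\ne j$, while $\sum_j\operatorname{cov}(V_i,V_j)\ge0$. Every absolute row sum is therefore at most $2\operatorname{var}V_i\le4\gamma(0)$. ∎

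**Lemma 2** *Let $U\in\{X,Z\}$ and $\delta>0$. There is $\beta>0$ such that, for large $n$, every $h\in\mathbb R^n$ with $|h_t|\ge1$ for all but $\beta n$ indices satisfies $\|h\|_U^2\ge(1-\delta)Q_U$.*

**Proof** Put $d=H_U-\frac12$ and $\mathcal E(\phi)=\int_0^1\!\int_0^1|x-y|^{2d-1}\phi(x)\phi(y)\,dx\,dy$. For the density $\phi^*(x)=\{x(1-x)\}^{-d}/\mathrm B(1-d,1-d)$, Selberg's integral gives
$$\mathcal E(\phi^*)=\frac{\pi}{\sin(\pi d)\,\mathrm B(1-d,1-d)}.$$
Also $c_{\gamma,U}=2f_U^*(0)\Gamma(1-2d)\sin\pi d$ (Beran et al. 2013, Chap. 1). Thus $c_{\gamma,U}\mathcal E(\phi^*)=1/\kappa_U$.

Truncating and renormalizing $\phi^*$ gives a continuous density $\phi$ on $[0,1]$ with $c_{\gamma,U}\mathcal E(\phi)\le(1+\delta/2)/\kappa_U$. Let $a_t=n^{-1}\phi(t/n)\operatorname{sgn}h_t$. Then $a^Th\ge1-\beta\max\phi-o(1)$, and
$$a^T\Sigma_Ua\le n^{-2}\sum_{t,t'}\phi(t/n)\phi(t'/n)|\gamma_U(t-t')|\sim c_{\gamma,U}\mathcal E(\phi)n^{2H_U-2}.$$
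Now use $\|h\|_U^2\ge(a^Th)^2/(a^T\Sigma_Ua)$ and (2), and take $\beta$ small. ∎

### A.2 The estimators and the design

**Proof (of Proposition 1)** Condition on $X$ and assume $N\ge1$. For $2\le j\le J$ we have $S_j(\mu)=N_j^{-1}\sum_ie^{\mathrm iV_i}$, with $V_i$ as in Lemma 1. Here $E\sin V_i=0$ and $E\cos V_i\ge\rho:=e^{-2\gamma_Z(0)}$.

By Lemma 1, the real and imaginary parts of $S_j(\mu)$ are $CN^{-1/2}$-Lipschitz functions of a standard Gaussian vector. So for $0<x\le\frac14$, outside an event of probability at most $4Je^{-cNx^2}$,
$$|S_j(\mu)|\ge\rho/2,\qquad|\arg S_j(\mu)|\le x\qquad\text{for all }j.\tag{6}$$

Assume (6). Let $\nu\in\mathcal M$ and $\Delta=\nu-\mu$, so that $\operatorname{Lip}\Delta\le2L$. Comparing summands gives
$$\big|S_j(\nu)-e^{-\mathrm i[\Delta(w_j)-\Delta(w_1)]}S_j(\mu)\big|\le b\operatorname{Lip}\Delta.$$
If $2Lb_0\le\rho/4$, it follows that
$$\big|\arg S_j(\nu)+\Delta(w_j)-\Delta(w_1)\big|_\circ\le x+(\pi/\rho)\,b\operatorname{Lip}\Delta.\tag{7}$$

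*The winding number.* Take $\nu=0$ and $x=\frac14$, and put $w_{J+1}=w_1+2\pi$. For small $b_0$, (7) gives
$$\arg S_j(0)=\mu(w_j)-\mu(w_1)+e_j\pmod{2\pi},$$
with $|e_j|\le\frac12$ and $e_1=e_{J+1}=0$. The numbers $\mu(w_{j+1})-\mu(w_j)+e_{j+1}-e_j$ lie in $(-\pi,\pi)$. They are therefore the summands in (3), and they add up to $2\pi\deg\mu$.

*The shape.* Take $\nu=\hat\mu_J$ and $x=b^s$. By (6), the criterion $\max_j|\arg S_j(\cdot)|$ is continuous at $\mu$ and is at most $b^s$ there. Hence it is at most $2b^s$ at $\hat\mu_J$. By (7),
$$M:=\sup_w|\Delta(w)-\Delta(w_1)|_\circ\le3b^s+(1+\pi/\rho)\,b\operatorname{Lip}\Delta.\tag{8}$$
For small $b_0$ we get $M<\pi$. By continuity, the lift then satisfies $|\Delta-\Delta(w_1)|\le M$ on $\mathbb R$. We claim that
$$\operatorname{Lip}\Delta\le C_2(M/h+h^{s-1})\qquad(0<h\le1).$$
For $s=1$ this is trivial. For $s>1$, the Taylor polynomial of degree $s_0$ of $\Delta-\Delta(w_1)$ at $w$ is bounded by $M+2Lh^s$ on $[w-h,w+h]$. Markov's inequality for polynomials then bounds $\Delta'(w)$ as claimed.

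Inserting $h=2C_2(1+\pi/\rho)b$ into (8) gives $M\le M/2+Cb^s$. Thus $D(\hat\mu_J,\mu)\le M\le C_1b^s$. ∎

**Proof (of Proposition 2)** All statements below hold for large $n$, uniformly in $A$, $A'$, $q$ and $m$.

*Step 1: splitting $X$.* The function $1/f_X$ is Hölder continuous, say of order $\tau\in(0,1)$. Hence $\min(f_X,a)$ has Hölder constant $O(a^2)$. Also
$$\int\{f_X-\min(f_X,a)\}=O\big(a^{1-1/(2H_X-1)}\big),$$
and the exponent here is negative. Take $a$ to be a large power of $\log n$. Approximate $\min(f_X,a)$ uniformly by Jackson's theorem, and subtract the approximation error. Since $\inf f_X>0$, this gives an even trigonometric polynomial $f_0$, of degree at most $K=\lceil(\log n)^C\rceil$, with
$$0\le f_0\le f_X,\qquad\int(f_X-f_0)\le(\log n)^{-2}.$$

We may therefore write $X=X'+Y$, where $X'$ and $Y$ are independent stationary Gaussian processes with spectral densities $f_0$ and $f_X-f_0$. The process $X'$ is $K$-dependent, and its variance $\sigma^2$ lies in $[1-(\log n)^{-2},1]$. Its correlations at nonzero lags are bounded in modulus by a fixed $\varrho<1$, because $\sup_{k\ne0}|\gamma_X(k)|<1$ and $|\gamma_X-\gamma_{X'}|\le(\log n)^{-2}$.

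*Step 2: there are many good times.* Call $t\le n$ good if $|Y_t|\le m$. Choose $\beta$ so that Lemma 2 holds with $(\delta/2,2\beta)$. Put $m_0=(\log n)^{-3/4}$, and let $E$ be the set of $y\in\mathbb R^n$ having at most $\beta n$ coordinates with $|y_t|>m_0$. By Markov's inequality, $P(Y\notin E)\le\beta^{-1}(\log n)^{-1/2}\le\frac12$.

Let $r^2=(1-\delta)m^2Q_X$. By isoperimetry and $\Sigma_Y\preceq\Sigma_X$, with probability at least $1-e^{-r^2/2}$ we can write
$$Y=y+h,\qquad y\in E,\quad\|h\|_X\le r.$$
On this event there are more than $\beta n$ good times. Otherwise $|h_t|\ge m-m_0$ for all but $2\beta n$ indices. Since $m_0/m\le(\log n)^{-1/4}$, Lemma 2 would then give
$$\|h\|_X^2\ge(1-\delta/2)(m-m_0)^2Q_X>r^2.$$
From now on, condition on a value of $Y$ with more than $\beta n$ good times.

*Step 3: one good time.* Let $u=\sqrt{2\log(4/q)}$. The set $\{x\in[-u,u]:G^{-1}(\Phi(x))\in A\}$ has standard normal measure at least $q-2e^{-u^2/2}=q/2$. For $|x|\le u$ and $|y|\le m$, the ratio of the $N(y,\sigma^2)$ density to the standard normal density at $x$ is at least
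$$\exp\Big\{\frac{x^2}2-\frac{(|x|+m)^2}{2\sigma^2}\Big\}\ge\exp\Big\{\frac{u^2}2-\frac{(u+m)^2}{2\sigma^2}\Big\}=\frac4q\,p^{1/\sigma^2}.$$
Hence, at a good time, $P(\psi_t\in A\mid Y)\ge2p^{1/\sigma^2}\ge p$. The last inequality uses $p\ge n^{-2}$. The same bound holds for $A'$.

*Step 4: one block.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $K$, the last possibly shorter. Let a block $I$ contain $n_I$ good times. For each of them, choose an event of conditional probability exactly $p$ that depends only on $X_t'$ and implies $\psi_t\in A$. By Bonferroni's inequality and hypercontractivity, the block visits $A$ with conditional probability at least
$$n_Ip-n_I^2p^{2/(1+\varrho)}\ge n_Ip/2.$$
Here we used $Kp^{(1-\varrho)/(1+\varrho)}\to0$, which follows from $p\le n^{-\alpha}$. The same bound holds for $A'$.

*Step 5: counting.* Keep either the even or the odd blocks, whichever contain more good times. The retained blocks are conditionally independent, and $\sum n_I\ge\beta n/2$.

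Go through them in order, waiting alternately for a block that visits $A$ and for a later block that visits $A'$. Let $\Xi$ be the number of successes, so that $N(A,A')\ge(\Xi-1)/2$. Given the earlier retained blocks, block $I$ is a success with probability at least $n_Ip/2$. Therefore
$$E(e^{-\Xi}\mid Y)\le\exp\{-(1-e^{-1})\beta np/4\}\le e^{-\beta np/7}.$$
With $c=\beta/21$, Markov's inequality gives $P(N(A,A')\le cnp\mid Y)\le e^{1-cnp}$. Adding the exceptional probability from Step 2 completes the proof. ∎

**Proof (of Corollary 1)** Apply Proposition 2 with $A=A'=G^{-1}(\Phi(I))$ and $m^2=2(1-\delta)(2H_X-1)\log n$. Then
$$np=n^{1-(1-\delta)(2H_X-1)+o(1)}\gg Q_X\log n.\tag{9}$$
Letting $\delta\to0$ gives the upper bound on the probability.

For the lower bound, let $a>\sup I$ and $m^2=2(2H_X-1)\log n$. The Cameron–Martin formula for a symmetric set and the inequality of Šidák (1967) give
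$$P\big(\max_t|X_t-m-a|\le m\big)\ge e^{-(m+a)^2Q_X/2}\,(1-2\bar\Phi(m))^n.$$
This suffices because $n\bar\Phi(m)\le n^{2-2H_X}$. ∎

### A.3 The winding number and the shape

**Lemma 3** *Let $\mu_1\in\mathcal M$ satisfy $|\mu_1(w)|_\circ\le a\,1\{w\ge w^*\}$ on $[-\pi,\pi)$, and put $u=\Phi^{-1}(G(w^*))$. For every event $E$ determined by the data and every $m\ge0$,*
$$P_0(E)+P_{\mu_1}(E^c)\ge\tfrac12\exp\big\{-\tfrac12m^2Q_X-Cna^2\bar\Phi(u+m)\big\}.$$

**Proof** Put $v_t=\langle\mu_1(\psi_t)\rangle$. Wrapping does not increase the Kullback–Leibler divergence, and $\Sigma_Z\succeq2\pi(\inf f_Z)\,\mathrm{Id}$. So, given $X$, the divergence between the two laws is at most
$$\tfrac12\|v\|_Z^2\le F(X):=Ca^2\,\#\{t\le n:X_t\ge u\}.$$
The sum of the two probabilities is thus at least $\frac12Ee^{-F(X)}$. By a change of variables and Jensen's inequality,
$$Ee^{-F(X)}=E\exp\big\{-F(X-m\mathbf 1)+m\mathbf 1^T\Sigma_X^{-1}X-\tfrac12m^2Q_X\big\}\ge\exp\big\{-EF(X-m\mathbf 1)-\tfrac12m^2Q_X\big\}.$$
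Finally, $EF(X-m\mathbf 1)=Cna^2\bar\Phi(u+m)$. ∎

**Proof (of Theorem 1)** Let $\mu_1\in\mathcal M$ have winding number one and vanish on $[-\pi,0]$. Apply Lemma 3 with $a=\pi$, $w^*=0$, $E=\{\widehat{\deg}\ne0\}$ and $m=\sqrt{2(2H_X-1)\log n}+|u|$. Since $n\bar\Phi(u+m)\le n^{2-2H_X}$, we obtain
$$-\log W_n\le(1+o(1))(2H_X-1)Q_X\log n.$$

Conversely, for $J=\lceil\log n\rceil$ every arc has probability at least $q=b\inf g\asymp1/\log n$. With $m^2=2(1-\delta)(2H_X-1)\log n$, relation (9) still holds. Propositions 1 and 2 give
$$\sup_\mu P_\mu(\widehat{\deg}_J\ne\deg\mu)\le J\Big[7e^{-cnp}+\exp\{-(1-\delta)^2(2H_X-1)Q_X\log n\}\Big].$$
Let $\delta\to0$ and use (2). ∎

**Proof (of Theorem 2)** Write $\epsilon=\epsilon_n$ and $u_n=\sqrt{2\ell_n}$.

*A lower bound on the risk.* Let $\chi\ge0$ be smooth, with compact support in $(0,1)$ and maximum one. Put
$$\mu_1(w)=5\epsilon\,\chi\big((\pi-w)/b_1\big),\qquad b_1=C_0\epsilon^{1/s},$$
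on $[-\pi,\pi)$, extended periodically. Choose $C_0$ large and then $\epsilon_0$ small. Then $b_1\le\pi$, $\mu_1\in\mathcal M$ and $D(0,\mu_1)=5\epsilon/2$.

Apply Lemma 3 with $w^*=\pi-b_1$ and $E=\{D(\hat\mu,0)>\epsilon\}$. Here $\bar\Phi(u)\asymp\epsilon^{1/s}$, so $u=u_n+O(1)$. Using $\bar\Phi(u+m)\le\bar\Phi(u)e^{-um-m^2/2}$, we get
$$-\log R_n(\epsilon)\le\log4+\tfrac12m^2Q_X+Cn\epsilon^{2+1/s}e^{-um-m^2/2}\qquad(m\ge0).\tag{10}$$

*An upper bound on the risk.* Take $J=\lceil2\pi(C_1/\epsilon)^{1/s}\rceil$ and $q=b\inf g\asymp\epsilon^{1/s}$. Then $u':=\sqrt{2\log(4/q)}=u_n+O(1)$, and the quantity $p$ in Proposition 2 equals $\frac q4e^{-u'm-m^2/2}$. Whenever that proposition applies, combining it with Proposition 1 gives
$$\sup_\mu P_\mu(D(\hat\mu_J,\mu)>\epsilon)\le J\Big[7\exp\big\{-cn\epsilon^{2+1/s}e^{-u'm-m^2/2}\big\}+\exp\{-\tfrac12(1-\delta)m^2Q_X\}\Big].\tag{11}$$
By (4), $J\le n$ for large $n$. We shall also use
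$$n\epsilon^{2+1/s}=T_n\,n^{2-2H_X}/\log n.\tag{12}$$

*Case (i).* Take $m=0$ in (10) and $m=(\log n)^{-1/2}$ in (11). Then $u'm=O(1)$, so $p\asymp\epsilon^{1/s}$. By (4) and $T_n=O(1)$, this lies in $[n^{-2},n^{-\alpha}]$ for some $\alpha>0$. By (12), $m^2Q_X\ge cn\epsilon^{2+1/s}$. The factor $J$ is negligible by (4). This proves (i).

*Case (ii).* Let $m_n=\sqrt{u_n^2+2\log T_n}-u_n$. Then
$$u_nm_n+\tfrac12m_n^2=\log T_n,\qquad\Lambda_n\sim\tfrac12m_n^2Q_X.$$
Since $(2s+1)\ell_n+\log T_n=(2H_X-1)\log n+\log\log n$, we have $u_n+m_n\asymp\sqrt{\log n}$. Consequently
$$m_n=\frac{2\log T_n}{2u_n+m_n}\asymp\frac{\log T_n}{\sqrt{\log n}},\qquad\Lambda_n\asymp\frac{n^{2-2H_X}(\log T_n)^2}{\log n}.\tag{13}$$
By (12) and (13), for each fixed $\delta\in(0,1)$,
$$n\epsilon^{2+1/s}T_n^{-1-\delta/2}\ll\Lambda_n\ll n\epsilon^{2+1/s}T_n^{-1+\delta/2}.\tag{14}$$

In (10), take $m=(1+\delta)m_n$. As $m_n=o(\log T_n)$, eventually $um+m^2/2\ge(1+\delta/2)\log T_n$. By (14),
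$$-\log R_n(\epsilon)\le\{(1+\delta)^2+o(1)\}\Lambda_n.$$

In (11), take $m=(1-\delta)m_n$. Eventually $u'm+m^2/2\le(1-\delta/2)\log T_n$. Proposition 2 applies, for three reasons:

- $m\ge(\log n)^{-1/2}$ by (13);
- $u'+m\ge c\sqrt{\log n}$, so that $p\le n^{-\alpha}$ for some $\alpha>0$;
- $p\ge c\epsilon^{1/s}/T_n\ge n^{-2}$.

By (14) and $\log J\ll\Lambda_n$, the right side of (11) is at most $\exp\{-((1-\delta)^3-o(1))\Lambda_n\}$. Letting $\delta\to0$ proves (ii). ∎

### A.4 The rotation

The estimator in the next lemma is the midpoint of a feasible set, a device familiar from optimal recovery.

**Lemma 4** *Let $\delta\in(0,1)$. There is $\eta\in(0,\delta)$ with the following property. Suppose that $\epsilon=\epsilon_n\le\frac12$ and $n^{1-H_Z}\epsilon\to\infty$. For large $n$ there is a map $\hat\omega:\mathbb T^n\to\mathbb T$ such that, with probability at least $1-\exp\{-\frac12(1-\delta)^2\epsilon^2Q_Z\}$,*
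$$|\hat\omega(\omega\mathbf 1+Z+e)-\omega|_\circ\le\epsilon$$
*simultaneously for all $\omega\in\mathbb T$ and all $e\in\mathbb R^n$ with $\max_t|e_t|\le\eta\epsilon$.*

**Proof** Put $d=H_Z-\frac12$. Divide $\{1,\dots,n\}$ into $k$ intervals of nearly equal length, with $k$ fixed. For $v\in\mathbb R^n$, let $\bar v$ be the vector obtained by averaging over each interval. We first show that
$$|v-\bar v|\le C(n/k)^d\|v\|_Z,\tag{15}$$
with $C$ independent of $k$.

The vector $a=v-\bar v$ sums to zero on each interval. So its vector of partial sums, $a^\sharp$, satisfies $|a^\sharp|\le(2n/k)|a|$. The Fourier transforms of $a$ and $a^\sharp$ differ by the factor $1-e^{\mathrm i\lambda}$. Splitting the spectral integral at $|\lambda|=k/n$ gives
$$a^T\Sigma_Za\le C(n/k)^{2d}|a|^2+C(k/n)^{2-2d}|a^\sharp|^2\le C(n/k)^{2d}|a|^2.$$
Now (15) follows from $|a|^2=a^Tv\le(a^T\Sigma_Za)^{1/2}\|v\|_Z$.

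Let $\rho_1=e^{-\gamma_Z(0)/2}$. Let $E$ be the set of $z\in\mathbb R^n$ for which the average of $e^{\mathrm iz_t}$ over each interval is within $\eta\epsilon$ of $\rho_1$. We have $\operatorname{cov}(e^{\mathrm iZ_0},e^{\mathrm iZ_t})=\rho_1^2(e^{\gamma_Z(t)}-1)$. For $z=Z$ these averages therefore have variance $O(n^{2H_Z-2})=o(\epsilon^2)$, and $P(Z\in E)\to1$.

Put $r=(1-\delta)\epsilon\sqrt{Q_Z}$. Given data $y\in\mathbb T^n$, call $\omega$ feasible if
$$y=\omega\mathbf 1+z+h+e\pmod{2\pi}$$
for some $z\in E$, $\|h\|_Z\le r$ and $\max_t|e_t|\le\eta\epsilon$. By isoperimetry, outside an event of probability at most $e^{-r^2/2}$ that depends only on $Z$, the true $\omega$ is feasible.

We claim that any two feasible values satisfy $|\omega-\omega'|_\circ\le2\epsilon$. Take their representations $(z,h,e)$ and $(z',h',e')$, and put $v=h'-h$. Then $\|v\|_Z\le2r$, and
$$z_t=z_t'+(\omega'-\omega+v_t)+e_t'-e_t\pmod{2\pi}.$$
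Exponentiating and averaging over an interval $I$ gives, for $t\in I$,
$$\rho_1\big|e^{\mathrm i(\omega'-\omega+\bar v_t)}-1\big|\le4\eta\epsilon+|I|^{-1}\sum_{t'\in I}|v_{t'}-\bar v_{t'}|.$$
Together with (15) and (2), this yields
$$n^{-1}\sum_t|\omega'-\omega+v_t|_\circ\le C(\eta+k^{-d})\epsilon.$$

Let $\beta$ correspond to $\delta/4$ in Lemma 2. Choose $\eta$ and $k$ so that $C(\eta+k^{-d})\le\beta\delta/2$. Then $|\omega'-\omega+v_t|_\circ\le\delta\epsilon/2$ for all but $\beta n$ indices. If $|\omega-\omega'|_\circ>2\epsilon$, then $|v_t|\ge2\epsilon(1-\delta/4)$ at these indices. Lemma 2 now gives
$$\|v\|_Z\ge2\epsilon(1-\delta/4)^{3/2}\sqrt{Q_Z}>2r,$$
a contradiction. This proves the claim.

As $2\epsilon\le1$, the feasible set lies in an arc of length $2\epsilon$. Let $\hat\omega$ be the midpoint of the shortest arc containing it, and let $\hat\omega=0$ if it is empty. ∎

**Proof (of Theorem 3)** Clearly $R_n^*(\epsilon)\ge R_n(\epsilon)$. Next, consider the constant functions $0$ and $2(1+\delta)\epsilon$. Even with unwrapped data, every test between them has maximal error probability at least $\bar\Phi((1+\delta)\epsilon\sqrt{Q_Z})$. Hence $-\log R_n^*(\epsilon)\le\{(1+\delta)^2+o(1)\}\Lambda_n^Z$.

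Conversely, take $\eta$ from Lemma 4 and put $\epsilon'=\epsilon/(1+\eta)$. Let $\hat\mu_J$ be the estimator of Theorem 2 for the accuracy $\eta\epsilon'$. If $D(\hat\mu_J,\mu)\le\eta\epsilon'$, the residuals $y_t=\vartheta_t-\hat\mu_J(\psi_t)$ have the form $\omega+Z_t+e_t$ with $|e_t|\le\eta\epsilon'$. Here $\omega$ is a rotation at which $D(\mu,\hat\mu_J)$ is attained.

Lemma 4 holds simultaneously in $\omega$ and $e$, so it applies with accuracy $\epsilon'$. Outside its exceptional event, $\|\hat\mu_J+\hat\omega(y)-\mu\|_\circ\le\epsilon$. Therefore
$$R_n^*(\epsilon)\le\sup_\mu P_\mu(D(\hat\mu_J,\mu)>\eta\epsilon')+\exp\Big\{-\frac{(1-\delta)^2}{2(1+\delta)^2}\,\epsilon^2Q_Z\Big\}.$$

Multiplying $\epsilon$ by a constant changes $\ell_n$ and $\log T_n$ by $O(1)$. In case (i), this preserves the order of the shape exponent. In case (ii), the first formula in (13) shows that $\Lambda_n$ changes by a factor $1+o(1)$. Let $\delta\to0$. ∎

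### A.5 The remaining statements

**Proof (of Remark 5)** Since $\inf f_X>0$, the innovation variance of $X$ is positive. Given the past, the wrapped predictor therefore has a density bounded above and below by positive constants.

Step 5 of the proof of Proposition 2, applied to single times, now gives $P(N_j\le cnb)\le3e^{-cnb}$. Proposition 1 then yields the upper bounds on the risks, with fixed $J$ in the case of $W_n$. For the lower bounds, use the same alternatives $\mu_1$ as above. The proof of Lemma 3 with $m=0$ needs only that the marginal density of $\psi_t$ is bounded. ∎

**Proof (of Corollary 2)** Apply (11) as in case (i), with $\epsilon=C_1b^s$. This gives $D(\hat\mu_J,\mu)=O_p(b^s)=o_p(n^{H_Z-1})$. Since $n^{-1}\sum_te^{\mathrm iZ_t}\to\rho_1>0$ in probability, it follows that, uniformly on $\mathbb T$,
$$\tilde\mu-\mu=\arg\sum_te^{\mathrm iZ_t}+o_p(n^{H_Z-1}).$$
The function $\sin z-\rho_1z$ has Hermite rank three under the law of $Z_t$. By the reduction principle (Taqqu 1975), the right side is $n^{-1}\sum_tZ_t+o_p(n^{H_Z-1})$. This sample mean is normal, with variance asymptotic to $c_{\gamma,Z}n^{2H_Z-2}/\{H_Z(2H_Z-1)\}$. ∎

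**Proof (of Corollary 3)** The function $R_n$ is nonincreasing. The squared factor in (5) decreases continuously and strictly from $2H_X-1$ to $0$ on the stated range of $r$. This proves (i). Part (ii) follows from Theorem 1, because $R_n(\epsilon)\ge W_n$ for $\epsilon<\pi$. ∎

## References

Adenstedt RK (1974) On large-sample estimation for the mean of a stationary random sequence. Ann Stat 2:1095–1107

Balakrishnan S, Rinaldo A, Singh A, Wasserman L (2013) Tight lower bounds for homology inference. arXiv:1307.7666

Beran J, Feng Y, Ghosh S, Kulik R (2013) Long-memory processes. Springer, Berlin

Beran J, Ghosh S (2020) Estimating the mean direction of strongly dependent circular time series. J Time Ser Anal 41:210–228

Beran J, Steffens B, Ghosh S (2022) On nonparametric regression for bivariate circular long-memory time series. Stat Pap 63:29–52

Bolthausen E, Deuschel JD, Zeitouni O (1995) Entropic repulsion of the lattice free field. Commun Math Phys 170:417–443

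Borell C (1975) The Brunn–Minkowski inequality in Gauss space. Invent Math 30:207–216

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford

Dembo A, Mukherjee S (2017) Persistence of Gaussian processes: non-summable correlations. Probab Theory Relat Fields 169:1007–1039

Di Marzio M, Panzera A, Taylor CC (2013) Non-parametric regression for circular responses. Scand J Stat 40:238–255

Efromovich S (1999) How to overcome the curse of long-memory errors. IEEE Trans Inf Theory 45:1735–1741

Feldheim N, Feldheim O, Muirhead S (2026) Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587

Korostelev A (1996) A minimaxity criterion in nonparametric regression based on large-deviations probabilities. Ann Stat 24:1075–1083

Kulik R, Lorek P (2011) Some results on random design regression with long memory errors and predictors. J Stat Plann Inference 141:508–523

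Ma T, Verchand KA, Samworth RJ (2024) High-probability minimax lower bounds. arXiv:2406.13447

Nelson E (1973) The free Markoff field. J Funct Anal 12:211–227

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. J Am Stat Assoc 62:626–633

Taqqu MS (1975) Weak convergence to fractional Brownian motion and to the Rosenblatt process. Z Wahrsch Verw Gebiete 31:287–302

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Yang Y (2001) Nonparametric regression with dependent errors. Bernoulli 7:633–655
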